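# The Learnable Fraction of the Bayes Error Exponent for Gaussian Classes With Bounded Mean Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Classes with different approximate null spaces can have a very small Bayes error $P_B$ even when no hyperplane separates them. We determine how much of this accuracy survives training. Consider two Gaussian classes in $L$ dimensions, with unknown parameters and $n$ training samples each. The covariances are arbitrary nonsingular matrices, and the distance between the means, measured in the sum of the covariances, is at most a fixed positive constant. The supremum of the exponents $\kappa$ for which a trained classifier can guarantee error $O(P_B^\kappa)$ is zero for $n\le L$. For $n\ge L+1$, it is the positive root of $\rho^2+(n+L-2)\rho=n-1$, which always exceeds one half. An explicit class specific metric attains every smaller exponent. Classifiers that use only sample Mahalanobis distances and determinants need at least $L-1$ more samples per class to do the same. For equal means and $n\ge2L$, we also show that training inflates the Bhattacharyya bound by a worst case factor $\exp(\Theta(L^2/n))$, up to absolute constants. Finally, we extend the upper bound to log-concave classes and find the optimal false alarm exponent for detecting a new Gaussian class.**

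## I. Introduction

SUBSPACE classifiers exploit the directions along which a class hardly varies. Vaswani and Chellappa [1] used these approximate null spaces in principal components null space analysis (PCNSA). They showed that its error can tend to zero with growing condition number in situations where the error of linear discriminant analysis does not. Their bounds assume known class statistics. For learned null spaces, they recommended on experimental grounds a training set two to three times as large as the dimension.

This leaves a basic question open. When the Bayes error is very small, how close to it can a classifier trained on $n$ samples come? The difficulty is that a sample is sometimes thin in a direction in which its class is not. Such a spurious null direction is rare, but it can be far more likely than an error of the Bayes rule.

We answer the question exactly, at the level of the error exponent, for Gaussian classes whose mean separation is bounded in the sense of Section I-B. With $n\le L$ samples per class, no positive fraction of the Bayes exponent can be guaranteed. With $n\ge L+1$, the optimal fraction is

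$$\rho=\frac{\sqrt{(n+L-2)^2+4(n-1)}-(n+L-2)}{2}. \tag{1}$$

The fraction thus jumps from zero to more than one half with a single sample. It is about $n/(n+L)$ thereafter.

### A. Related Work

The effect of sample size on quadratic classifiers is a classical subject [2], [3]. Cai and Zhang [4] obtain minimax rates under sparsity and bounded eigenvalues. These results concern the additive excess error, which says little about a Bayes error that tends to zero while $n$ stays fixed. Bleakley and Ramdas [5] study very small training sets with the aim of beating chance.

Our criterion is the competitive minimax criterion of Feder and Merhav [6]. There, as in Gutman's work [7], the error becomes small because the observed sequences become long. Here there is one query, and the error becomes small because the covariances differ greatly. This limit is studied in [8], [9] for known class statistics, following the diversity analysis of [11], and in [10] for a fixed mismatch between the true and assumed statistics. We know of no earlier determination of the exponent for randomly trained classifiers over all covariance pairs.

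Our metric has a known ancestor. Geisser [12] classified with Student predictive densities. James and Stein [13] showed that triangular equivariance can improve on full affine equivariance, and Eaton and Sudderth [14] derived the corresponding predictive density. Our metric is the negative logarithm of their density with one exponent changed. The error bounds and their converses are the contribution of this paper.

### B. Problem Formulation

We work in a fixed $L$-dimensional feature space, such as a PCA space obtained from independent data. Class $i$ has density $p_i=\mathcal N(\mu_i,\Sigma_i)$, and the two classes are equally likely. A trained classifier receives $n$ independent samples from each class and an independent query $X$. It may be randomized. Its error probability $P_e$ is averaged over the query and the training data.

Define the *overlap* $\omega$, the *volume ratio* $v$ and the *mean separation* $\delta$ by

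$$\omega^2=\frac{\min_i\det\Sigma_i}{\det(\Sigma_1+\Sigma_2)},\qquad v^2=\frac{\max_i\det\Sigma_i}{\min_i\det\Sigma_i},$$

$$\delta^2=(\mu_1-\mu_2)^T(\Sigma_1+\Sigma_2)^{-1}(\mu_1-\mu_2).$$

Note that $\omega\le1/v$. For $0<s<1$, let

$$B_s=\frac{(\det\Sigma_1)^{s/2}(\det\Sigma_2)^{(1-s)/2}}{\det(\Sigma_1+\Sigma_2)^{1/2}}. \tag{2}$$

Then $\beta=2^{L/2}B_{1/2}$ is the Bhattacharyya coefficient of the centered classes.

*1) Relation to the Bayes Error:* For $0<\eta\le1/2$,

$$\omega\,e^{-\delta^2/2}\le2P_B\le\eta^{-L/2}\omega^{1-\eta}. \tag{3}$$

The left side follows by integrating $\min(p_1,p_2)\ge p_1p_2/\max_i\|p_i\|_\infty$. The right side follows from the Chernoff bound $2P_B\le\int p_1^{1-s}p_2^s\le\min(s,1-s)^{-L/2}B_s$, with the better of $s=\eta$ and $s=1-\eta$.

*2) The Learnable Fraction:* Fix $0<b<\infty$. A classifier *attains the fraction* $\kappa$ if there is a constant $C$ such that

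$$P_e\le C\,P_B^{\kappa}\quad\text{for every Gaussian pair with }\delta\le b. \tag{4}$$

The *learnable fraction* is the supremum of such $\kappa$ over all trained classifiers.

The condition $\delta\le b$ describes the problems for which null spaces are needed. Under it, every hyperplane has error at least $\Phi(-b)/2$, where $\Phi$ is the standard normal cdf. We show that the condition cannot be dropped when $L\ge2$.

### C. Paper Organization

Section II gives the classifier. Section III bounds its error and proves optimality. Section IV compares it with Mahalanobis distance classifiers, and Section V treats new class detection. Section VI concludes. The proofs are in the Appendix.

## II. The Nested Subspace Classifier

### A. Assumptions

1) The class covariance matrices are nonsingular. Their eigenvalues and eigenvectors are otherwise unrestricted.
2) There are $n\ge L+1$ samples per class. We write $\nu=n-1$.

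For any $f>0$, let $\rho(f,L)$ be the positive root of

$$\rho^2+(f+L-1)\rho=f. \tag{5}$$

It increases with $f$. The number in (1) is $\rho=\rho(\nu,L)$, and assumption 2 gives $1/2<\rho<1$.

### B. Algorithm

1) **Obtain Class Statistics**: Compute the sample mean $\hat\mu_i$ and the scatter matrix $S_i=\sum_j(X_{ij}-\hat\mu_i)(X_{ij}-\hat\mu_i)^T$. Factor $S_i=T_iT_i^T$, with $T_i$ lower triangular.
2) **Obtain Nested Distances**: For each class, compute

$$y_i=\sqrt{\tfrac{n}{n+1}}\,(X-\hat\mu_i),\qquad z=T_i^{-1}y_i,\qquad h_k=1+z_1^2+\dots+z_k^2.$$

   Thus $h_k-1$ is the squared Mahalanobis distance, relative to $S_i$, in the first $k$ coordinates.
3) **Classification**: Choose the class that minimizes

$$d_i(X)=\frac12\log\det S_i+\sum_{k=1}^L\log h_k+\frac{\nu-L+\rho}{2}\log h_L. \tag{6}$$

We call this the nested subspace classifier (NSC). Each metric is trained on its own class alone, and costs $O(L^2)$ operations per query.

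The intuition for the nesting is as follows. A spurious null direction of relative thickness $\epsilon$ that first appears at coordinate $k$ has probability of order $\epsilon^{\nu-k+1}$. Allowing for it enlarges the acceptance region by a factor of order $\epsilon^{-(L-k+1)}$. So the likeliest accidents are the cheapest to allow for. A Mahalanobis ellipsoid must be enlarged by $\epsilon^{-L}$ for all of them.

## III. Two Class Classification Error Probability

### A. Upper Bound, Gaussian Distributions

Let $E_1$ be the event $d_2(X)\le d_1(X)$ for a query from class 1.

*Theorem 1:* Let $n\ge L+1$, $0<\eta\le\rho-1/2$ and $1-\rho+\eta\le s\le\rho-\eta$. For every Gaussian pair, with arbitrary means, NSC satisfies

$$P(E_1)\le(6/\eta^4)^L\,B_s. \tag{7}$$

The symmetric bound holds for class 2. Consequently,

$$P_e\le(6/\eta^4)^L\,\omega\,v^{1-\rho+\eta}\le(6/\eta^4)^L\,\omega^{\rho-\eta}. \tag{8}$$

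*Proof:* See Appendix.

The condition numbers do not enter the constant. By (3) and (8), if $v$ and $\delta$ are bounded, then $L+1$ samples per class bring the error within a constant factor of the Bayes error, however small that is. The factor depends on $L$ and on the two bounds.

### B. Lower Bound for Every Classifier

*Theorem 2:* Let $0<b\le\sqrt L$, and consider any trained classifier.

a) Let $n\ge L+1$, and let $\sigma>0$ satisfy $\sigma^\rho\le b/(8\sqrt L)$ and $\sigma^{1-\rho}\le1/2$. Some Gaussian pair with $\delta\le b$ and $(\sigma/2)^L\le\omega\le\sigma^{L-1+\rho}$ has

$$P_e\ge C^{-L}\omega^{\rho}, \tag{9}$$

where $C$ is an absolute constant.

b) Let $n\le L$. There are Gaussian pairs with $\delta\le b$ and arbitrarily small $\omega$ for which $P_e\ge c(n,L,b)>0$.

c) Let $L\ge2$, and drop the bound on $\delta$. For each $0<\sigma<1$, some Gaussian pair with equal covariances has $P_B\le e^{-1/(16\sigma^2)}$ and $P_e\ge c(n)\sigma^{2n+1}$.

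*Proof:* See Appendix.

Theorems 1 and 2, together with (3), give the main result.

*Corollary 1:* For every $0<b<\infty$, the learnable fraction is $0$ if $n\le L$, and is the number $\rho$ in (1) if $n\ge L+1$. In the latter case, NSC attains every fraction below $\rho$. If $\delta$ is unrestricted and $L\ge2$, no positive fraction is attainable with any fixed $n$.

The constants in (3), (8) and (9) are exponential in $L$, with no further dependence on $n$. The law therefore persists in high dimension. Suppose that $L\to\infty$, $n/L\to\gamma\in(1,\infty)$, $\delta^2\le L$ and $\log(1/P_B)/L\to\infty$. Then the best guaranteed limit of $\log P_e/\log P_B$ is $\gamma/(1+\gamma)$.

NSC also attains every fraction below $\rho$ for $K$ equally likely Gaussian classes, if every pair has $\delta\le b$. This follows from the union bound, since the $K$ class Bayes error is at least $2/K$ times each pairwise Bayes error.

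### C. The Bhattacharyya Bound After Training

With known parameters, $P_B\le\beta/2$. Taking $s=1/2$ in (7) shows that $L+1$ samples preserve this bound up to a factor depending only on $L$. For $n\ge2L$, we can identify that factor.

*Theorem 3:* There are absolute constants $c,C>0$ such that the following hold for $n\ge2L$.

a) For every Gaussian pair, NSC has $P_e\le Ce^{CL^2/n}\beta$.

b) Every trained classifier has $P_e\ge ce^{cL^2/n}\beta$ for some zero mean Gaussian pair.

*Proof:* See Appendix.

For equal means, the worst case cost of training is thus an additive loss of order $L^2/n$ in the Bhattacharyya distance, apart from an absolute constant.

### D. Extension to Non-Gaussian Distributions

*Theorem 4:* Let $n\ge L+1$, and let the classes have arbitrary log-concave densities with means $\mu_i$ and covariances $\Sigma_i$. Then (7) and (8) hold with $(6/\eta^4)^L$ replaced by a constant $C(n,L,\eta)$. Over log-concave pairs with $\delta\le1/9$, the learnable fraction is again $\rho$.

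*Proof:* See Appendix.

## IV. Comparison With Mahalanobis Distance Classifiers

### A. Classification Performance

Call a classifier *of Mahalanobis type* if it depends on the data only through $\det S_i$ and $q_i=y_i^TS_i^{-1}y_i$, for $i=1,2$. Plug-in quadratic discriminant analysis and Geisser's rule [12] are of this type.

*Theorem 5:* Let $L\ge2$ and $n\ge L+1$. No classifier of Mahalanobis type attains a fraction above $\rho(n-L,L)$, even over zero mean Gaussian pairs.

*Proof:* See Appendix.

### B. Comparing Size of Training Data

The optimal fraction is $\rho(n-1,L)$, so a classifier of Mahalanobis type needs at least $L-1$ more samples per class to match NSC. Also, $\rho(n-L,L)\ge1/2$ holds exactly when $n\ge2L$. Since $\beta\le2^{L/2}\omega^{1/2}$, such a classifier needs at least $2L$ samples to guarantee $P_e=O(\beta)$. NSC needs $L+1$. Table I uses the dimension chosen for object recognition in [1], where $n=36$.

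TABLE I
FRACTION OF THE BAYES EXPONENT FOR $L=15$

| Samples per class | 16 | 30 | 36 | 45 |
|---|---|---|---|---|
| Learnable fraction | 0.508 | 0.664 | 0.704 | 0.749 |
| Upper limit, Mahalanobis type | 0.066 | 0.508 | 0.590 | 0.672 |

The example that motivates PCNSA in [1] has $\Sigma_1=\mathrm{diag}(R,1)$, $\Sigma_2=\mathrm{diag}(1,R)$ and $\|\mu_1-\mu_2\|^2=R$. Here $v=1$, $\delta<1$ and $\omega=\sqrt R/(R+1)$. With three samples per class, NSC has error $O(R^{-1/2})$, which is the order of the Bayes error.

## V. New Class Detection

A detector is trained on one class $\mathcal N(\mu_1,\Sigma_1)$. A *false alarm* rejects a query from this class. A *miss* accepts a query from a new class $\mathcal N(\mu_0,\Sigma_0)$. Let

$$V=\frac12\sum_{k=1}^L\log h_k,\qquad \omega_0=\det(I+\Sigma_1^{-1}\Sigma_0)^{-1/2}.$$

*Theorem 6:* Let $n\ge L+1$, $0<\alpha<1$ and $\eta>0$.

a) There is a threshold $\tau=\tau(n,L,\alpha)$ such that rejecting when $V>\tau$ has false alarm probability exactly $\alpha$ for every Gaussian class. For every new Gaussian class,

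$$P(\text{Miss})\le C(n,L,\eta)\,\alpha^{-L/(n-1)-\eta}\,\omega_0.$$

b) Let $\alpha\le\alpha_0(n,L)$. Every detector whose false alarm probability is at most $\alpha$ for all Gaussian classes has $P(\text{Miss})\ge c(n,L)\,\alpha^{-L/(n-1)}\omega_0$ for some Gaussian pair.

*Proof:* See Appendix.

For comparison, Hotelling's test accepts an ellipsoid whose radius is of order $\alpha^{-1/(n-L)}$. Its volume grows with the exponent $L/(n-L)$. At $n=L+1$ this exponent is $L$, while the optimal one is $1$.

## VI. Conclusions and Future Directions

For Gaussian classes with bounded mean separation, we found the exact fraction of the Bayes error exponent that can be learned from a given training set. A class specific metric built from nested distances attains every smaller fraction. Our numerical constants are large, and we have not evaluated the classifier experimentally. We have not settled whether the endpoint $\kappa=\rho$ is attainable. Another open problem is the learnable fraction when the query is a video of several frames.

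## Appendix
## Proofs for Sections III–V

Put $h_0=1$ and

$$\ell_k=\tfrac12\log(h_k/h_{k-1}),\quad \nu_k=\nu-k+1,\quad m_k=L-k+1,\quad w_k=\nu_k+m_k+\rho.$$

Then (6) reads $d(y,S)=\frac12\log\det S+\sum_kw_k\ell_k$. We have

$$\rho(w_k-1)\le\nu_k,\qquad(1-\rho)w_k\ge m_k. \tag{10}$$

Both are equalities at $k=1$, by (5). They persist because $w_k$ decreases in steps of 2 and $\rho>1/2$.

The $h_k$ are unchanged by a lower triangular change of coordinates. We may therefore take $\Sigma=I$ when studying one class. By Bartlett's decomposition [16], the entries of $T$ are then independent, $t_k^2:=T_{kk}^2\sim\chi^2_{\nu_k}$, and the entries below the diagonal are standard normal.

For general $\Sigma$ and fixed $y$, whitening and rotating $y$ to the last axis gives

$$(\det S,\;y^TS^{-1}y)\overset{d}{=}(\det\Sigma\cdot W\xi,\;y^T\Sigma^{-1}y/\xi), \tag{11}$$

where $\xi=t_L^2\sim\chi^2_{n-L}$ and $W=\prod_{k<L}t_k^2$ are independent.

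We use Wendel's inequality, $x(x+a)^{a-1}\le\Gamma(x+a)/\Gamma(x)\le x^a$ for $0<a<1$. We also use that the digamma function $\psi$ is concave, with $\psi(x)>\log x-1/x$ and $\psi'(x)>1/x$.

### Proof of Theorem 1

*Lemma 1:* Let $t^2\sim\chi_f^2$, $s>0$, $0<p<f+s$ and $a=p/(f+s)$. For every real $u$,

$$E\,t^s(1+u^2/t^2)^{p/2}\le\frac{E\,t^s}{1-a}\,e^{au^2/2}.$$

*Proof:* Maximize $x^{p/2}e^{-ax/2}$ over $x>0$, and apply the resulting bound at $x=t^2+u^2$. This gives

$$(1+u^2/t^2)^{p/2}e^{-au^2/2}\le\big((f+s)/e\big)^{p/2}\,t^{-p}e^{at^2/2}.$$

Weighting by $t^s$ turns the law of $t^2$ into $\chi^2_{f+s}$. Under this law, the right side has mean $g((1-a)x_0)/g(x_0)$, where $x_0=(f+s)/2$ and $g(x)=\Gamma(x)(e/x)^x$. The logarithmic derivative of $xg(x)$ is $1/x+\psi(x)-\log x>0$. Hence the ratio is at most $1/(1-a)$. ∎

*Lemma 2:* Let $S$ be Wishart with $\nu\ge L$ degrees of freedom and scale $\Sigma$. Let $y$ be an independent Gaussian vector with any mean and covariance $\Omega$. If $0\le s<1$, $c_1>\dots>c_L$ and $c_k>m_k$, then

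$$E\Big[(\det S)^{-s/2}e^{-\sum_k c_k\ell_k}\Big]\le\frac{E(\det S)^{-s/2}}{\det(I+\Sigma^{-1}\Omega)^{1/2}}\prod_k\Big(1+\frac{\sqrt{w_kc_k}}{c_k-m_k}\Big).$$

*Proof:* Take $\Sigma=I$ and $c_{L+1}=0$. Let $\gamma_k$ be independent gamma variables with unit scale and shapes $(c_k-c_{k+1})/2$, and put $G_j=\sum_{k\ge j}\gamma_k$. Then

$$e^{-\sum_k c_k\ell_k}=\prod_kh_k^{-(c_k-c_{k+1})/2}=E_\gamma\, e^{-\sum_jG_jz_j^2}=E_\gamma\, e^{-y^TM^{-1}y/2},$$

where $M=T\,\mathrm{diag}(1/(2G_j))\,T^T$. For fixed $M$, the expectation over $y$ is at most $\det(I+M^{-1}\Omega)^{-1/2}$. Moreover,

$$\det(I+M^{-1}\Omega)\ge\det\big(I+(I+M)^{-1}\Omega\big)\ge\frac{\det(I+\Omega)}{\det(I+M)}.$$

By $\det(I+AA^T)=\det(I+A^TA)$ and Hadamard's inequality,

$$\det(I+M)\le\prod_j\big(1+\|T_{\cdot j}\|^2/(2G_j)\big).$$

The columns of $T$ remain independent after weighting by $(\det S)^{-s/2}=\prod t_j^{-s}$. Column $j$ then has mean squared norm $\nu_j-s+L-j\le w_j$. By Jensen's inequality, it remains to bound

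$$E\prod_j\Big(1+\sqrt{w_j/(2G_j)}\Big)=\sum_{J\subseteq\{1,\dots,L\}}\ \prod_{j\in J}\sqrt{w_j/2}\;\cdot E\prod_{j\in J}G_j^{-1/2}.$$

Process the indices of $J$ in decreasing order. Weighting by $G_j^{-1/2}$ lowers the shape of $G_j$, and hence of every $G_i$ with $i<j$, by $1/2$. At most $L-j$ such reductions occur before $j$ is reached. So index $j$ contributes a factor $\Gamma(x)/\Gamma(x+1/2)$ with $(c_j-m_j)/2\le x\le(c_j-1)/2$. By Wendel's inequality, this factor is at most $\sqrt{2c_j}/(c_j-m_j)$. Summing over $J$ proves the lemma. ∎

We now use $P(E_1)\le E\,e^{s(d_1-d_2)}$.

First consider class 1, with $\Sigma_1=I$ and $y_1=y$ fixed. Forward substitution gives $h_k/h_{k-1}=1+u_k^2/t_k^2$, where

$$u_k=\frac{y_k-\sum_{j<k}T_{kj}z_j}{\sqrt{h_{k-1}}}. \tag{12}$$

Given the earlier rows of $T$, the variable $u_k$ is independent of $t_k$ and has law $\mathcal N(\lambda y_k,1-\lambda^2)$, where $\lambda=h_{k-1}^{-1/2}\le1$. For $0<a<1$, the Gaussian integral therefore gives

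$$E\,e^{au_k^2/2}\le(1-a)^{-1/2}e^{ay_k^2/2}.$$

Apply Lemma 1 with $f=\nu_k$ and $p=sw_k$. By (10),

$$1-a=\frac{\nu_k-s(w_k-1)}{\nu_k+s}\ge\frac{\nu_k(1-s/\rho)}{\nu_k+1}\ge\frac\eta2.$$

Integrating the rows from last to first, we obtain

$$E_S\,e^{sd(y,S)}\le E(\det S)^{s/2}\,(2/\eta)^{3L/2}\,e^{(1-\eta/2)\|y\|^2/2}.$$

For general $\Sigma_1$, this is the pointwise bound

$$\mathcal N(y;0,\Sigma_1)\,E_{S_1}e^{sd(y,S_1)}\le E(\det S_1)^{s/2}\,(2/\eta)^{2L}\,\mathcal N(y;0,2\Sigma_1/\eta). \tag{13}$$

Next, let $\bar X$ be the mean of the query and the $n$ training samples of class 1. Then

$$y_2=\tfrac{n}{n+1}\,y_1+\zeta,\qquad\zeta=\sqrt{\tfrac n{n+1}}\,(\bar X-\hat\mu_2). \tag{14}$$

The variables $y_1,\zeta,S_1,S_2$ are independent, and $y_1\sim\mathcal N(0,\Sigma_1)$. Condition on $\zeta$ and use (13). Under the dominating Gaussian, $y_2$ has covariance $(n/(n+1))^2(2/\eta)\Sigma_1\succeq\Sigma_1$.

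Apply Lemma 2 with $c_k=sw_k$. By (10), $c_k-m_k\ge\eta w_k$, so

$$P(E_1)\le B_s\,(2/\eta)^{2L}(1+1/\eta)^L\prod_kE\,t_k^s\;E\,t_k^{-s}.$$

Each factor in the last product equals $\Gamma(\frac{\nu_k+s}2)\Gamma(\frac{\nu_k-s}2)/\Gamma(\frac{\nu_k}2)^2$. It decreases in $\nu_k$ because $\psi$ is concave. At $\nu_k=1$ it equals $1/\cos(\pi s/2)\le1/(1-s)\le1/\eta$. Since $1+1/\eta\le3/(2\eta)$, we get (7).

For (8), take $s=1-\rho+\eta$ when the query's class has the larger determinant, and $s=\rho-\eta$ otherwise. ∎

### Proof of Theorem 2

Suppose that the law of the data dominates $a_1Q$ in a scenario where the query is from class 1, and dominates $a_2Q$ in one where it is from class 2. Here $Q$ is a probability measure. One of the two decisions has $Q$-probability at least $1/2$. Therefore

$$P_e\ge a_1/4\text{ in the first scenario, or }P_e\ge a_2/4\text{ in the second.} \tag{15}$$

A scenario may have random parameters, since some parameter value is at least as bad as the average.

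*Part a):* Let $2\sigma\le r\le b/(8\sqrt L)$. In both scenarios, class 1 is $\mathcal N(0,I)$ and $\mu_2$ is uniform on the ball of radius $b$. Thus $\delta\le b$.

- In scenario A, $\Sigma_2=\sigma^2I$ and the query is from class 1. Here $\omega\le\sigma^L$.
- In scenario B, $\Sigma_2=\sigma^2I+uu^T$ and the query is from class 2. The vector $u$ is $\mathcal N(0,r^2I/(16L))$, conditioned on $\|u\|\le r/2$, an event of probability at least $3/4$. Here $\omega\le\sigma^{L-1}r$.

In both scenarios, $\omega\ge(\sigma/2)^L$. The class 1 sample has the same law in both and is independent of the other data, so we omit it. Represent the class 2 sample by $\hat\mu_2$ and $\nu$ orthonormal contrasts, which are independent $\mathcal N(0,\Sigma_2)$ vectors. Represent the query by $U=X-\hat\mu_2$.

In scenario B, write $U=\sqrt{1+1/n}\,(\sigma g+\xi_0u)$, with a standard normal vector $g$ and a standard normal scalar $\xi_0$. The event

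$$\sqrt L\le\xi_0\le2\sqrt L,\qquad\|g\|\le2\sqrt L$$

has probability at least $C^{-L}$. Let $Q_U$ be the law of $U$ given this event. It is supported on $\|U\|\le3r\sqrt L$. Conditioning on $\xi_0$ and $g$ shows that its density is at most $(C/r)^L$.

Let $Q$ be the product measure under which the contrasts are $\mathcal N(0,\sigma^2I)$, $\hat\mu_2$ is uniform on the ball of radius $b/2$, and $U\sim Q_U$. We claim that

$$\mathrm{Law}_A\ge C^{-L}r^L\,Q,\qquad\mathrm{Law}_B\ge C^{-L}(\sigma/r)^\nu\,Q. \tag{16}$$

In scenario A, $\|\hat\mu_2-\mu_2\|\le b/2$ with probability at least $1/2$, independently of $\mu_2$. Hence the law of $\hat\mu_2$ dominates $2^{-L-1}$ times its law under $Q$. On the support of $Q$ we have $\|X\|\le\sqrt L$, so the conditional density of $U$ is at least $(2\pi e)^{-L/2}$ there. This proves the first bound.

In scenario B, each contrast has density

$$\mathcal N(x;0,\sigma^2I+uu^T)\ge(1+\|u\|^2/\sigma^2)^{-1/2}\,\mathcal N(x;0,\sigma^2I), \tag{17}$$

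and the prefactor is at least $\sigma/r$. Also $\hat\mu_2=\mu_2+e-U/(n+1)$. Given $u$, the vector $e\sim\mathcal N(0,\Sigma_2/(n+1))$ is independent of $U$ and of the contrasts. With probability at least $1/2$, $\|e\|\le r\sqrt L$. In that case, for $U$ in the support of $Q_U$, we have $\|\hat\mu_2-\mu_2\|\le4r\sqrt L\le b/2$. Averaging over $\mu_2$ proves the second bound.

Now take $r=\sigma^\rho$. Then $r^L=(\sigma^L)^\rho$. By (5), $\nu(1-\rho)=\rho(L-1+\rho)$, so $(\sigma/r)^\nu=(\sigma^{L-1}r)^\rho$. Either alternative in (15) gives (9).

*Part b):* Define a thin class as follows. Its first $L-1$ coordinates $x'$ are standard normal. Its last coordinate is $\theta^T(1,x')+\sigma g$, where $g$ is standard normal, $\sigma\le1$, and the parameter $\theta\in\mathbb R^L$ is uniform on the ball of radius $b$. Paired with $\mathcal N(0,I)$, this class has $\delta\le b$ and $\omega\le\sigma$.

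The $n\times L$ matrix $H$ with rows $(1,x_j')$ has rank $n$ almost surely. With positive probability, its $n$ singular values lie in a fixed interval $[c,1/c]$. On that event, $H\theta$ has density bounded below on a fixed ball about the origin. After the noise is added, the same holds on half that ball, uniformly in $\sigma$.

Hence the law of a thin sample and the law of a standard normal sample both dominate $c'Q_0$, for a probability measure $Q_0$ and a constant $c'>0$ independent of $\sigma$. In the first scenario let class 2 be thin, and in the second let class 1 be thin. The other class is $\mathcal N(0,I)$ and supplies the query. Apply (15) with $Q=Q_0\otimes Q_0\otimes\mathcal N(0,I)$.

*Part c):* Take $L=2$, since further coordinates can be filled with independent noise. Let $\mu_1=(0,0)$ and $\mu_2=(1,0)$, and give both classes the covariance $\sigma^2I+uu^T$. In the first scenario $u=(0,1)$, and in the second $u=(-1,1)$. The squared Mahalanobis distance between the means is at least $1/(2\sigma^2)$, which gives the bound on $P_B$.

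By (17), each training point has a law that dominates $(\sigma/\sqrt3)\,\mathcal N(\mu_i,\sigma^2I)$. In both scenarios, the law of the query dominates $c\sigma$ times the uniform law on the disk of radius $\sigma$ about $(0,1)$. Apply (15). ∎

### Proof of Theorem 3

*Part a):* For $n\ge2L$, (5) gives $\rho\ge0.6$. If $n\le10L$, use (7) with $s=1/2$ and $\eta=0.1$. We may therefore assume $\nu\ge10L$. Since the $\ell_k$ are nonnegative,

$$\tfrac12w_L\log h_L\le\sum_kw_k\ell_k\le\tfrac12w_1\log h_L.$$

For class 1, use (11) and one application of Lemma 1, with $s=1/2$, $f=n-L$ and $p=w_1/2$. Here $1/2\le a\le2/3$ and $a=1/2+O(L/n)$. Thus (13) holds with its right side replaced by

$$C\,2^{L/2}e^{CL^2/n}\,E(\det S_1)^{1/4}\;\mathcal N\big(y;0,\Sigma_1/(1-a)\big).$$

By (14), given $\zeta$, the vector $y_2$ then has covariance at least $2\lambda^2\Sigma_1$, where $\lambda=n/(n+1)$.

For class 2, use (11) and $h_L^{-w_L/4}=E\,e^{-\gamma(h_L-1)}$, where $\gamma$ is gamma with shape $w_L/4$. Given $\gamma$ and $\xi$, the expectation over $y_2$ is at most

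$$\det\Big(I+\frac{4\lambda^2\gamma}{\xi}\Sigma_2^{-1}\Sigma_1\Big)^{-1/2}\le\frac{1+(\xi/(4\lambda^2\gamma))^{L/2}}{\det(I+\Sigma_2^{-1}\Sigma_1)^{1/2}}.$$

Weighting by $(\det S_2)^{-1/4}$ makes $\xi$ stochastically smaller. Moreover, $E\xi^{L/2}\le(n+L)^{L/2}$ and $E(4\gamma)^{-L/2}\le(n-5L)^{-L/2}$. So the numerator has weighted mean at most $2e^{CL^2/n}$. Finally,

$$\prod_kE\,t_k^{1/2}\,E\,t_k^{-1/2}\le\prod_k\big(\nu_k/(\nu_k-2)\big)^{1/4}\le C.$$

Multiplying these bounds proves part a).

*Part b):* Let the means be zero. Let $\Sigma_1^{-1}$ and $\Sigma_2^{-1}$ be independent Wishart matrices with scale $I$ and $N=An$ degrees of freedom, where $A\ge4$ is an integer constant. Put $Z_i=I+\sum_jX_{ij}X_{ij}^T$.

The posterior of $\Sigma_i^{-1}$ is Wishart with $N+n$ degrees of freedom and scale $Z_i^{-1}$. Averaging its mean gives $EZ_i^{-1}=NI/(N+n)$. The predictive density of class $i$ is a constant times

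$$(\det Z_i)^{-1/2}(1+x^TZ_i^{-1}x)^{-(N+n+1)/2}.$$

Let $D$ be the Kullback–Leibler divergence from the law of the data with a class 1 query to the law with a class 2 query. The determinant terms cancel by symmetry, so

$$D=\tfrac{N+n+1}2\,E\big[\log(1+X^TZ_2^{-1}X)-\log(1+X^TZ_1^{-1}X)\big].$$

The query is independent of $Z_2$, and $EXX^T=I/(N-L-1)$. We bound the first term by Jensen's inequality. The second has mean

$$\psi\big(\tfrac{N+n+1}2\big)-\psi\big(\tfrac{N+n+1-L}2\big)\ge\log\Big(1+\frac L{N+n+1-L}\Big).$$

Therefore

$$D\le\frac{N+n+1}2\left[\frac{LN}{(N-L-1)(N+n)}-\frac L{N+n+1-L}\right]\le C+\frac{CL^2}{AN},$$

with $C$ independent of $A$. The Bretagnolle–Huber inequality [19] gives $EP_e\ge e^{-D}/4$.

Next, $\beta=2^{L/2}(\det Y\det(I-Y))^{1/4}$, where $Y$ has the matrix beta law with parameters $(N/2,N/2)$. Put $a_k=(N-k+1)/2$ and $b_k=(2N-k+1)/2$. The matrix beta integral [16] and Wendel's inequality give

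$$E\beta=2^{L/2}\prod_k\frac{\Gamma(a_k+\frac14)^2\,\Gamma(b_k)}{\Gamma(a_k)^2\,\Gamma(b_k+\frac12)}\le\prod_k\Big(1-\frac{k-2}{2N-k}\Big)^{1/2}\le Ce^{-L^2/(8N)}.$$

For large $A$, it follows that $EP_e/E\beta\ge ce^{L^2/(16An)}$. Some pair has at least this ratio. ∎

### Proof of Theorem 4

There are constants $c,C>0$, depending only on $L$, such that every log-concave density $f$ with zero mean and identity covariance satisfies $f(x)\le Ce^{-c\|x\|}$ everywhere [18] and $f(x)\ge c$ for $\|x\|\le1/9$ [17].

Stack the whitened training points of class 1 and the query into one vector $x$. Its density is at most $C'e^{-c\|x\|}$. By considering the term $k=\max(1,\lceil\|x\|\rceil)$, we see that

$$e^{-c\|x\|}\le e^{c+1/2}\sum_{k\ge1}e^{-ck}e^{-\|x\|^2/(2k^2)}.$$

So the law of these points is dominated by a sum of Gaussian sampling laws with covariances $k^2\Sigma_1$ and weights $C''k^{(n+1)L}e^{-ck}$. The same holds for class 2, with an index $l$.

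Apply (7) to each pair $(k^2\Sigma_1,l^2\Sigma_2)$. This multiplies $B_s$ by at most $(kl)^L$, and the double sum converges. The error bounds follow.

Finally, $\int p_1p_2$ is the density at zero of the difference of independent samples from the two classes. This difference is log-concave, with covariance $\Sigma_1+\Sigma_2$. For $\delta\le1/9$, the argument for the left side of (3) therefore gives $P_B\ge c(L)\,\omega$. So every fraction below $\rho$ is attained. Theorem 2 supplies the converse. ∎

### Proof of Theorem 5

Let the means be zero, let $\Sigma_1=I$, and let $\sigma\le r\le1$. In scenario A, $\Sigma_2=\sigma^2I$ and the query is from class 1. In scenario B, $\Sigma_2=\mathrm{diag}(r^2,\sigma^2,\dots,\sigma^2)$ and the query is from class 2. Constants below depend only on $n$ and $L$.

Put $a_1=\|y_1\|^2$. Put $a_2=\|y_2\|^2/r^2$ in scenario A, and $a_2=y_2^T\Sigma_2^{-1}y_2$ in scenario B. The event $a_1,a_2\in[1,4]$ has probability at least $cr^L$ in A and at least $c$ in B.

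The classifier is a function of

$$F=\big(\det S_1,\;q_1,\;\sigma^{-2L}\det S_2,\;(\sigma/r)^2q_2\big).$$

By (11), given $y_1$ and $y_2$, the vector $F$ in scenario A is distributed as

$$(W_1\xi_1,\;a_1/\xi_1,\;W_2\xi_2,\;a_2/\xi_2).$$

In scenario B, $\xi_2$ is replaced by $(r/\sigma)^2\xi_2$, whose density on $[1/2,4]$ is at least $c(\sigma/r)^{n-L}$. Since $L\ge2$, the $W_i$ have positive continuous densities on $(0,\infty)$.

The density of $F$ on $[1,2]^4$ is thus at least $cr^L$ in A, and at least $c(\sigma/r)^{n-L}$ in B. Take $r=\sigma^{\rho'}$, with $\rho'=\rho(n-L,L)$. As in Theorem 2a), (15) gives $P_e\ge c\,\omega^{\rho'}$ in one of the scenarios. Let $\sigma\to0$ and use (3). ∎

### Proof of Theorem 6

*Part a):* We have $V=\sum_km_k\ell_k$. For a query from the trained class, the $u_k$ in (12) are independent standard normal variables, independent of the $t_k$. So the variables $e^{-2\ell_k}$ are independent, with beta laws of parameters $(\nu_k/2,1/2)$. This is the classical step-down decomposition [15].

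Hence $V$ has a continuous law that does not depend on the class parameters. Let $\tau$ be its upper $\alpha$ quantile. Since $\nu_k/m_k\ge\nu/L$, the moment $Ee^{\theta V}$ is finite for $0<\theta<\nu/L$. Markov's inequality gives $e^\tau\le C\alpha^{-1/\theta}$.

For a query from the new class, $y_1$ has covariance at least $\Sigma_0/2$. Apply Lemma 2 with $s=0$ and $c_k=\theta'm_k$, where $\theta'>1$. This gives

$$P(\text{Miss})\le e^{\theta'\tau}E\,e^{-\theta'V}\le C\alpha^{-\theta'/\theta}\omega_0.$$

Choose $\theta$ and $\theta'$ so that $\theta'/\theta\le L/\nu+\eta$.

*Part b):* Use (16), with class 2 as the trained class, $b=\sqrt L$ and $r=1/8$. Choose $\sigma$ so that $C^{-L}(\sigma/r)^\nu=2\alpha$. For small $\alpha$, this satisfies $2\sigma\le r$.

The false alarm constraint in scenario B forces the detector to accept with $Q$-probability at least $1/2$. In scenario A, it then misses with probability at least

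$$\tfrac12C^{-L}r^L=c\,\alpha^{-L/\nu}\sigma^L\ge c\,\alpha^{-L/\nu}\omega_0.\qquad∎$$
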